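# Goal-based portfolio selection with small fixed costs: a cascade of no-trade strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact optimal trading regions of an investor who funds several goals from one portfolio and pays a fixed fee $\varepsilon$ per trade. Bayraktar, Han and Zhang (2025) observed numerically a straight no-trade strip just below the wealth that funds all goals. We prove that this strip exists for small $\varepsilon$ and that its width is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. It is the first of a cascade: as $\varepsilon\to0$, the number of parallel no-trade strips and the number of jumps of the optimal target both tend to infinity. These results follow from a scaling limit of the value function, governed by a one-dimensional equation with no parameters.

**Keywords:** goal-based portfolio selection, fixed transaction costs, impulse control, boundary layer.

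## 1 Introduction

An investor who pays a fee for each trade cannot follow a frictionless strategy. The usual advice is to keep a band around that strategy, to wait inside the band, and to trade back to its centre on leaving it. Portfolio problems with fixed costs were studied by Eastham and Hastings (1988) and Korn (1998). Altarovici et al. (2015) proved that, under constant relative risk aversion, a band of width of order $\varepsilon^{1/4}$ is asymptotically optimal for a small fee $\varepsilon$. Belak et al. (2022) constructed exact optimal strategies for retail cost structures and computed the trading regions.

Goal-based investors replace the utility function by target amounts with deadlines. Browne (1999) treated a single goal, and Das et al. (2022) and Capponi and Zhang (2024) treated competing goals. Recent frictionless developments include Campbell et al. (2026) and Liang et al. (2026).

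Bayraktar et al. (2025) added fixed costs to the multi-goal problem. They characterized the value function by quasi-variational inequalities and constructed an optimal strategy. Their findings on the shape of this strategy are numerical. In their Section 8.1 they conjecture that, for a small fee, the continuation region stays near the frictionless strategy. In their Section 8.3 they report an exception. Just below the fully funded wealth there is a *straight continuation region*, in which the investor keeps even a very large stock position. It widens when the expected return falls, and it disappears on a coarse grid.

We explain this observation and show that it is the visible part of a much finer structure. Write $\lambda$ for the Sharpe ratio and $T$ for the last deadline. Our findings hold for any number of goals.

1. The straight continuation region exists for small $\varepsilon$. Measured in units of
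$$\frac{\varepsilon}{\lambda}\sqrt{\frac{2\log(1/\varepsilon)}{T-t}},$$
its width has all its limit points in a parameter-free subset of $(16/9,13/5)$ (Theorem 7.1).
2. For every $n$ and all sufficiently small $\varepsilon$, there are at least $n$ further straight continuation regions, separated by states at which the investor sells. The optimal post-trade position has at least $n$ discontinuities as a function of wealth (Theorem 7.1). Thus the exact policy becomes arbitrarily complicated as the friction vanishes.
3. Near full funding, the rescaled value function converges to a limit that is independent of the market and of the goals (Theorem 3.1).

The mechanism is as follows. An investor who holds her position until she is fully funded pays one fee less than an investor who rebalances on the way. The switch between these two plans creates a concave kink in the value of trading. Trading at a kink is not optimal, and the value of trading depends only on total wealth, so a straight strip appears. The plans made at lower wealth must jump over the kink, and this creates the next one.

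Secondary kinks are known in discrete-time models with discrete choices (Iskhakov et al., 2017), as is the principle that optimal choices avoid kinks (Clausen and Strub, 2020). For non-concave utilities and proportional costs, Qian and Yang (2023) and Gang and Kim (2026) found nonstandard trading regions numerically. Bouchard et al. (2016) expanded the value of an expected-loss problem under small proportional costs. Here the loss is convex, and the statements concern the exact optimal regions at a positive fee. To our knowledge, neither the logarithmic scale nor the cascade has been obtained before.

Section 2 formulates the problem. Section 3 introduces the limit equation and states the first main result, which is proved in Sections 4–6. Section 7 derives the structure of the optimal strategy, and Section 8 compares it with the numerical findings. Technical proofs are collected in the Appendix.

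## 2 Formulation

We use the model of Bayraktar et al. (2025) in the specification of their numerical study: zero interest, positive drift and a constant fee.

There are $K\ge1$ goals with amounts $G_k>0$, weights $w_k>0$ and deadlines $0=T_0<T_1<\dots<T_K=T$. The stock satisfies $dS=S(\mu\,dt+\sigma\,dW)$ with $\mu,\sigma>0$. Set
$$\lambda:=\mu/\sigma,\qquad A_k:=\sum_{i\ge k}G_i,\qquad \underline w:=\min_i w_i,\qquad \overline w:=\max_i w_i .$$
A portfolio consists of cash $x_0$ and stock worth $x_1$. A trade of size $\Delta$ moves it to $(x_0-\Delta-\varepsilon,\,x_1+\Delta)$. At $T_k$, $k<K$, the investor withdraws $\theta_k\ge0$ from cash. The last goal receives $\theta_K=X_0(T)+(X_1(T)-\varepsilon)^+$. Strategies are adapted and must keep both holdings nonnegative.

When goals $k,\dots,K$ are active, we replace $x_0$ by the *shortfall after liquidation*,
$$y:=A_k+\varepsilon-x_0-x_1 .$$
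For $t\in[T_{k-1},T_k]$, the value function and the value of an immediate trade are
$$V_k(t,y,x_1):=\inf \mathbb E\Big[\sum_{i\ge k}w_i(G_i-\theta_i)^+\Big],\qquad M_k(t,y):=\min_{0\le x_1\le A_k-y}V_k(t,y+\varepsilon,x_1),\tag{2.1}$$
with $M_k=\infty$ for $y>A_k$. A minimizer in (2.1) is called a *target*. The continuation and intervention regions are $\mathcal C_k:=\{V_k<M_k\}$ and $\mathcal I_k:=\{V_k=M_k\}$. When the index is omitted, it is determined by $t\in[T_{k-1},T_k)$.

Between trades, $Y+X_1$ is constant and $dY=-X_1(\mu\,dt+\sigma\,dW)$. Accordingly, define
$$\mathcal G^{x_1}\phi:=\phi_t-\mu x_1\phi_y+\tfrac12\sigma^2x_1^2\phi_{yy}.$$

We use the following results of Bayraktar et al. (2025, Theorem 3.4, Lemma 7.2, and Theorem 7.3 with its proof).

- **(P1)** $V_k$ is continuous, $V_k\le M_k$, and $\mathcal C_k$ is relatively open. At $T_k$, the value $V_k$ is at most the cost of any feasible withdrawal plus $V_{k+1}$ at the resulting state. It is optimal to wait in $\mathcal C_k$ and to trade to a target in $\mathcal I_k$.
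- **(P2)** Along an uncontrolled portfolio, $V_k$ is a submartingale up to $T_k$, and it is a martingale up to the first entrance into $\mathcal I_k$.

Let $v_k(t,y)$ be the value of the frictionless problem with wealth $A_k-y$ and the same constraints. It is convex and nondecreasing in $y$, and it vanishes for $y\le0$. By standard theory (Pham, 2009, Chapters 3–4), it satisfies the dynamic programming principle and is a viscosity solution of
$$\min_{0\le x_1\le A_k-y}\mathcal G^{x_1}v_k=0,\qquad y<A_k,\tag{2.2}$$
$$v_k(T_k,y)=\min\{w_ke+v_{k+1}(T_k,y-e):\ 0\le e\le G_k,\ y-e\le A_{k+1}\},\tag{2.3}$$
where $A_{K+1}=0$ and $v_{K+1}=0$. It is Lipschitz in $y$, by convexity and because a wealth $x$ lowers the expected cost by at most $\overline we^{\mu T}x$. It is Lipschitz in $t$, because by Jensen's inequality an extra time $h$ is worth at most a factor $e^{\mu h}$ in wealth.

**Lemma 2.1.**

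1. $v(t,y-\varepsilon)\le V(t,y,x_1)$, and $v(t,y)\le M(t,y)\le\overline w\,y^+$ for $y\le A_k$.
2. $V_k$, $M_k$ and $v_k$ are nondecreasing in $t$, and $M_k$ is nondecreasing in $y$. For $y\le G_K$, $v(\cdot,y)$ is nondecreasing on $[0,T]$.
3. Along an uncontrolled portfolio, $V(t,y,x_1)\le\mathbb E[M(\rho,Y_\rho)]$ for stopping times $\rho\in[t,T_k)$. If $y+x_1\le G_K$, this holds for $\rho\in[t,T)$.

*Proof.* A frictionless investor can copy any strategy, and zero is a feasible post-trade position. This gives (1).

For (2), run an optimal strategy $h$ earlier and keep each withdrawal in cash until its deadline. At $T-h$, sell the stock if it is worth more than the fee. This proves monotonicity in $t$. Extra cash can be left idle, which proves monotonicity in $y$. The last claim of (2) follows by taking $e=0$ in (2.3).

Part (3) follows from (P1) and (P2). If $y+x_1\le G_K$, the intermediate goals can be paid in full from cash, which leaves $y$ unchanged. ∎

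Throughout, $C$ and $c_0$ denote positive constants that are independent of $\varepsilon$ and may change from line to line.

## 3 The boundary layer equation

For $0<y<1$, put
$$N(t,y):=\frac1\lambda\sqrt{\frac{2\log(1/y)}{T-t}} .$$
At a fixed time $t<T$, shortfall and stock holding are measured in the units $\ell$ and $m$, where
$$N:=N(t,\varepsilon),\qquad \ell:=\varepsilon N,\qquad m:=\frac{\lambda\varepsilon N^2}{\sigma}=\frac{2\varepsilon\log(1/\varepsilon)}{\mu(T-t)} .\tag{3.1}$$
We write $z=y/\ell$ and $q=x_1/m$. Large positions are included by allowing $\beta=1/q$ to tend to zero.

For a function $h$ on $[0,\infty)$ and $a\le z\le b$, let $h_{a,b}(z)$ be the linear interpolation of $h$ between $a$ and $b$, with $h_{z,z}(z)=h(z)$. For $\beta\ge0$, define
$$\mathcal E_\beta h(z):=\inf_{0\le a\le z\le b}\Big\{h_{a,b}(z)+(z-a)(b-z)\Big(\frac{\beta^2(a+b+z)}6-\beta\Big)\Big\}.\tag{3.2}$$
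The best $\beta$ for a given pair is $3/(a+b+z)$. Set $\mathcal Th(0):=0$ and, for $z>0$,
$$\mathcal Th(z):=1+\inf_{\beta\ge0}\mathcal E_\beta h(z)=1+\inf_{0\le a\le z\le b}\Big\{h_{a,b}(z)-\frac32\,\frac{(z-a)(b-z)}{a+b+z}\Big\}.\tag{3.3}$$
The equation $H=\mathcal TH$ describes a martingale with volatility $q$ that is absorbed at zero. It incurs the running cost $z/2-q$, and each change of $q$ costs one.

Let $\Pi_\beta(z):=\beta z^2-\beta^2z^3/6$. We call the sum of $\Pi_\beta$ and an affine function a *$\beta$-cubic*. Expanding (3.2) shows that $\mathcal E_\beta h-\Pi_\beta$ is the convex envelope of $h-\Pi_\beta$, as is usual in one-dimensional stopping (Dayanik and Karatzas, 2003). Hence, for $z>0$,
$$\mathcal E_\beta h(z)=\sup\{P(z):\ P\text{ is a }\beta\text{-cubic},\ P\le h\}.\tag{3.4}$$
The function $\varphi(z):=z\log z$ satisfies $(\varphi-\Pi_\beta)''=(1-\beta z)^2/z\ge0$. Thus $\mathcal E_\beta\varphi=\varphi$, and $\mathcal T\varphi=\varphi+1$ on $(0,\infty)$. Let
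$$\mathcal H:=\{h:\ h(0)=0\ \text{ and }\ \varphi\le h\le\varphi+C(1+\sqrt z)\text{ for some }C\}.$$

**Theorem 3.1.** The equation $H=\mathcal TH$ has a unique solution in $\mathcal H$, and this solution is continuous on $(0,\infty)$. Fix $t<T$. Let $\varepsilon\to0$ and $0\le z_\varepsilon\to z$.

1. If $m/x_1^\varepsilon\to\beta\in[0,\infty)$, then
$$V(t,\ell z_\varepsilon,x_1^\varepsilon)=v(t,\ell)\Big(z_\varepsilon+\frac{\mathcal E_\beta H(z)+o(1)}N\Big).$$
2. If $z>0$, then
$$M(t,\ell z_\varepsilon)=v(t,\ell)\Big(z_\varepsilon+\frac{H(z)+o(1)}N\Big).$$
3. If $z>0$ and $x_1^\varepsilon$ is a target at $(t,\ell z_\varepsilon)$, then every limit point $\beta$ of $m/x_1^\varepsilon$ is finite and satisfies $\mathcal E_\beta H(z)=H(z)-1$.

The leading terms in (1) and (2) agree, so the trading regions are decided by the terms of relative order $1/N$. The proof reaches this accuracy in three steps.

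1. Section 4 describes the frictionless value near full funding.
2. Section 5 bounds the effect of the fee on all scales above $\ell$, which gives the growth condition in $\mathcal H$.
3. Section 6 identifies the limit by a comparison principle.

## 4 The frictionless problem near full funding

The borrowing constraint does not bind near $y=0$. It nevertheless determines the solution there, and it is the source of the logarithm in (3.1).

**Proposition 4.1.** Fix $\tau_0\in(0,T)$. For some $y_0>0$, the function $v$ is positive and smooth on $[0,T-\tau_0]\times(0,y_0]$, with $v_{yy}>0$. With $R:=v_y/v_{yy}$,
$$\mathcal G^{x_1}v=\tfrac12v_{yy}(\sigma x_1-\lambda R)^2 .\tag{4.1}$$
As $y\downarrow0$, uniformly in $t\le T-\tau_0$ and with $N=N(t,y)$,
$$\begin{gathered}\log\frac vy\sim-\lambda^2(T-t)N,\qquad \frac{yv_y}v-1\sim\frac1N,\qquad \frac{v_t}v\sim\frac{\lambda^2N}2,\\ R\sim yN,\qquad yR_y=O(R),\qquad R_t=O(N^2R).\end{gathered}\tag{4.2}$$

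In the units (3.1), the frictionless position $\lambda R/\sigma$ is therefore $q=z$ in the limit.

Fix $t<T$ and put $c(s):=v(s,\ell)$. As $\varepsilon\to0$ and $s\to t$,
$$\frac{c'(s)}{c(s)}\sim\frac{\lambda^2N}2,\qquad v(s,\ell z)=c(s)\Big(z+\frac{\varphi(z)+o(1)}N\Big),\tag{4.3}$$
uniformly for bounded $z\ge0$. Indeed,
$$\log\frac{v(s,\ell z)}{z\,c(s)}=\int_1^z\Big(\frac{yv_y}v-1\Big)(s,\ell\zeta)\,\frac{d\zeta}\zeta .$$
The factor in parentheses is asymptotic to $1/N$ locally uniformly in $\zeta>0$, and it lies in $[0,2/N]$ for $\zeta\le1$.

## 5 Upper bounds

We begin with a crude global estimate. Its proof adapts the mollification argument of Krylov (1999).

**Lemma 5.1.** $M_k\le v_k+C\varepsilon^{1/6}$ for all $k$ and $y\le A_k$.

This error is much larger than the values in the boundary layer. The next result replaces it by a relative error.

**Proposition 5.2.** Fix $\tau_0\in(0,T)$ and let $L:=\sqrt{\log(1/\varepsilon)}$. There are $z_0$ and $C$ such that, for small $\varepsilon$,
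$$M(t,y)\le v(t,y)\Big(1+L^{-2}+C\sqrt{\frac{\varepsilon}{Ly}}\Big),\qquad t\le T-\tau_0,\quad z_0\varepsilon L\le y\le\varepsilon^{1/8}.$$

## 6 Comparison principle

**Lemma 6.1.** If $h_1,h_2\in\mathcal H$, $h_1\le\mathcal Th_1$ and $h_2\ge\mathcal Th_2$, then $h_1\le h_2$.

*Proof.* We use the usual perturbation by a strict subsolution. For $\delta\in(0,1)$, let $h:=(1-\delta)h_1+\delta\varphi-\delta z$. The operator $\mathcal T$ is monotone and concave, and it commutes with the addition of linear functions. Hence $\mathcal Th\ge h+\delta$ on $(0,\infty)$.

The growth condition makes $d:=\sup(h-h_2)$ finite. If $d>0$, then $h+\delta\le\mathcal Th_2+d\le h_2+d$ on $(0,\infty)$, which contradicts the definition of $d$. So $h\le h_2$, and we let $\delta\to0$. ∎

Fix $t<T$ and define
$$U^\varepsilon(s,z,q):=N\Big(\frac{V(s,\ell z,mq)}{c(s)}-z\Big),\qquad H^\varepsilon(s,z):=N\Big(\frac{M(s,\ell z)}{c(s)}-z\Big).$$
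By (2.1),
$$H^\varepsilon(s,z)=1+\min_qU^\varepsilon(s,z+1/N,q).\tag{6.1}$$
Following Barles and Perthame (1987), for $z>0$ let $\overline H(z)$ and $\underline H(z)$ be the upper and lower limits of $H^\varepsilon(s,z')$ as $\varepsilon\to0$, $t\le s\to t$ and $z'\to z$. Set $\overline H(0)=\underline H(0)=0$. Lemma 2.1, (4.3) and Proposition 5.2 give
$$\varphi\le\underline H\le\overline H,\qquad \overline H(z)\le\varphi(z)+C\sqrt z\quad\text{for large }z.\tag{6.2}$$

**Proposition 6.2.** Let $\varepsilon\to0$, $t\le s_\varepsilon\to t$ and $0\le z_\varepsilon\to z$. Write $U^\varepsilon=U^\varepsilon(s_\varepsilon,z_\varepsilon,q_\varepsilon)$.

1. If $1/q_\varepsilon\to\beta<\infty$, then $\mathcal E_\beta\underline H(z)\le\liminf U^\varepsilon\le\limsup U^\varepsilon\le\mathcal E_\beta\overline H(z)$.
2. If $q_\varepsilon\to0$ and $z>0$, then $\liminf U^\varepsilon\ge\underline H(z)$.

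*Proof of Theorem 3.1.* By (6.1) and Proposition 6.2(1), $\overline H\le\mathcal T\overline H$. Taking $a=0$ and a large $b$ in (3.3) shows that $\overline H$ is locally bounded. With (6.2), both $\overline H$ and $\underline H$ belong to $\mathcal H$.

Next, apply Proposition 6.2 to minimizers in (6.1), along subsequences on which $1/q_\varepsilon$ converges in $[0,\infty]$. Since $\underline H\ge\mathcal E_\beta\underline H$, we obtain $\underline H\ge\mathcal T\underline H$.

By Lemma 6.1, $\overline H=\underline H=:H$, and $H$ is the unique solution in $\mathcal H$. It is both upper and lower semicontinuous on $(0,\infty)$. Statements (1) and (2) follow.

For targets, (6.1) gives $U^\varepsilon\to H(z)-1$. Proposition 6.2(2) then excludes $\beta=\infty$, and statement (1) yields (3). ∎

## 7 Structure of optimal strategies

Fix $t\in[T_{k-1},T_k)$ and a cash level $x_0$. The rescaled shortfalls at which the investor trades form the set
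$$I^\varepsilon(x_0):=\{z>0:\ (t,\ \ell z,\ A_k+\varepsilon-\ell z-x_0)\in\mathcal I_k\}.$$
An interval of $z$ that is avoided for a range of $x_0$ is a straight strip parallel to the line $x_0+x_1=A_k+\varepsilon$. Let $\mathcal Z$ be the set of minimizers of $H(z)/z$ on $(0,\infty)$.

**Theorem 7.1.** The set $\mathcal Z$ is a nonempty compact subset of $(16/9,13/5)$. There are disjoint nondegenerate compact intervals $J_1<J_2<\cdots$ in $(13/5,\infty)$, independent of all parameters, with the following property.

For every $t\in[T_{k-1},T_k)$, $n\ge1$ and $\delta>0$, there are $B,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and all $x_0\in[0,A_k-Bm]$:

1. The rescaled width $\inf I^\varepsilon(x_0)$ of the first strip is within $\delta$ of $\mathcal Z$.
2. For $j=1,\dots,n$, the set $I^\varepsilon(x_0)$ does not meet $J_j$, and it contains a point between $J_j$ and $J_{j+1}$.
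3. Every function that assigns a target to each $y\in(0,B\ell]$ has at least $n$ discontinuities.

Since $m\to0$, the strips extend over almost all allocations between cash and stock. Targets in the layer are $O(m)$, so for large $B$ the trades in (2) are sales.

### 7.1 Corners of the limit function

Let $\Lambda(z;a,b)$ be the expression in braces in (3.3) for $h=H$. Call $(a,b)$ *optimal at* $z>0$ if $\Lambda(z;a,b)=H(z)-1$. This forces $a<z<b$. The *cubic* of an optimal pair is the $\beta$-cubic that agrees with $H$ at $a$ and $b$, where $\beta=3/(a+b+z)$. Note also that
$$H\ge\mathcal T\varphi=1+\varphi\quad\text{on }(0,\infty).\tag{7.1}$$

**Lemma 7.2.**

1. If $z_j\to z>0$ and $\Lambda(z_j;a_j,b_j)\to H(z)-1$, then a subsequence of $(a_j,b_j)$ converges to an optimal pair at $z$. In particular, optimal pairs exist.
2. The cubic $P$ of an optimal pair satisfies $P\le H$ on $[0,\infty)$. On $[a,b]$ we have $H-1\le P=\mathcal E_\beta H$, with equality at $z$.
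3. If an optimal pair has $a>0$, then $H(a)/a<(H(z)-1)/z$.
4. For large $z$, every optimal pair has $a>z/2$. Moreover, there is $a_0>0$ such that no optimal pair has $a\in(0,a_0]$.

*Proof.* (1) With $\omega=(z-a)/(b-a)$, we have $\Lambda\ge(1-\omega)H(a)+\omega(H(b)-3b/2)$. For large $b$, the last term is at least $(z-a)(\log b-3/2)$. Hence $b_j\to\infty$ would force $a_j\to z$ and $\liminf\Lambda\ge H(z)$, which is impossible.

So a subsequence converges to some $(a,b)$. If $a=z$ or $b=z$, then $\Lambda\to H(z)$, which is again impossible. Otherwise the pair is optimal, because $H$ is lower semicontinuous on $[0,\infty)$.

(2) We have $P(z)=H(z)-1=\mathcal E_\beta H(z)$. The convex function $\mathcal E_\beta H-P$ is nonpositive at $a$ and $b$ and vanishes at $z$. It therefore vanishes on $[a,b]$ and is nonnegative elsewhere. Now use $H-1\le\mathcal E_\beta H\le H$.

(3) For $0<s\le z$, we have $sP'(s)-P(s)=-P(0)+\beta s^2(1-\beta s/3)>0$. Hence $P(a)/a<P(z)/z$.

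(4) If $a\le z/2$, then (2) and (7.1) give $|P-\varphi|\le C(1+\sqrt z)$ on $[z/2,z]$. After rescaling, $s\log s$ is within $O(z^{-1/2})$ of a polynomial of degree at most three on $[1/2,1]$. This is impossible for large $z$, say for $z>Z$.

For $z\le Z$, the pair $(0,Z)$ gives $(H(z)-1)/z\le H(Z)/Z$. If $a>0$, then (3) and (7.1) give $1/a+\log a\le H(Z)/Z$, which bounds $a$ away from zero. ∎

Call $z$ a *corner* if it has more than one optimal pair.

**Lemma 7.3.** Distinct optimal pairs at $z$ have distinct values of $\beta$, and their cubics have distinct slopes at $z$. A corner is never an endpoint of an optimal pair, and $\mathcal E_\beta H<H$ at a corner for every $\beta\ge0$.

*Proof.* Let $(a_i,b_i)$, $i=1,2$, be optimal at $z$, with parameters $\beta_i$ and cubics $P_i$. If $\beta_1=\beta_2=\beta$, then both cubics equal $\mathcal E_\beta H$ near $z$, so they coincide. The pair $(a_1,b_2)$ then also attains the value $H(z)-1$ in (3.2). This forces $\beta=3/(a_1+b_2+z)$, so the two pairs are equal.

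Now let $\beta_1>\beta_2$ and suppose that $P_1'(z)=P_2'(z)$. Then
$$P_1(s)-P_2(s)=-\gamma(s-z)^2(s-s_0)$$
for some $\gamma>0$ and $s_0\in\mathbb R$. Since $P_1(b_1)=H(b_1)\ge P_2(b_1)$, we get $s_0\ge b_1>z$. Since $P_2(a_2)=H(a_2)\ge P_1(a_2)$, we get $s_0\le a_2<z$. This is a contradiction.

Near a corner, $H\le1+\min(P_1,P_2)$, with equality at the corner. Hence no differentiable function touches $H$ from below there. By Lemma 7.2(2), a cubic does so at every endpoint of an optimal pair. A supporting line of the convex envelope provides such a cubic at every $z>0$ with $\mathcal E_\beta H(z)=H(z)$. ∎

**Proposition 7.4.** The set of corners is unbounded.

*Proof.* Let $\mathcal K$ consist of the corners and the point $a_0$. By Lemmas 7.2 and 7.3, no element of $\mathcal K$ is the left endpoint of an optimal pair.

Suppose that $\bar z:=\sup\mathcal K$ is finite. On $(\bar z,\infty)$ the optimal pair is unique, so its left endpoint $a(z)$ is continuous by Lemma 7.2(1). The same lemma gives $\limsup_{z\downarrow\bar z}a(z)<\bar z$. Hence there are $z'>\bar z$ and $\zeta\in\mathcal K$ with $a(z')<\zeta$. Since $a(z)\to\infty$ as $z\to\infty$, the function $a$ takes the value $\zeta$. This is a contradiction. ∎

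The next lemma is proved in Appendix D.

**Lemma 7.5.** The set $\mathcal Z$ is a nonempty compact subset of $(16/9,13/5)$. Every optimal pair at $z\in\mathcal Z$ has $a=0$ and $b>3z$.

### 7.2 Trading regions at a positive fee

Let $\Sigma$ be the set of $z>0$ such that the convex function $\mathcal E_0H$ is not affine on any neighbourhood of $z$. It is unbounded, because $\mathcal E_0H\ge\varphi$.

**Lemma 7.6.** Let $\varepsilon\to0$ and $(A_k-x_0^\varepsilon)/m\to\infty$. Write $I^\varepsilon=I^\varepsilon(x_0^\varepsilon)$.

1. If $z_\varepsilon\in I^\varepsilon$ and $z_\varepsilon\to z>0$, then $\mathcal E_0H(z)=H(z)$.
2. If $z\in\Sigma$, then $\operatorname{dist}(z,I^\varepsilon)\to0$.
3. $\liminf_{\varepsilon\to0}\inf I^\varepsilon>0$.

*Proof.* Part (1) follows from Theorem 3.1, and part (3) is proved in Appendix D.

For (2), suppose that $I^\varepsilon$ misses $[z-\delta,z+\delta]\subset(0,\infty)$ along a subsequence. Regard $V$ as a function of time and $x_1$ at the fixed cash level. Since $\mathcal C_k$ is open, (P2) shows that $V$ solves
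$$V_t+\mu x_1V_{x_1}+\tfrac12\sigma^2x_1^2V_{x_1x_1}=0$$
classically near this segment, on some time interval $[t,t+h)$. By Lemma 2.1, $V_t\ge0$. At time $t$, $V$ is therefore a concave function of the scale function $\int x_1^{-2\mu/\sigma^2}dx_1$.

The relative variation of $x_1$ on the segment is $O(\ell/x_1)=o(1/N)$. So $V$ at $z$ is at least an average of its values at $z\pm\delta$, with weights $\frac12+o(1/N)$. Theorem 3.1 gives
$$\mathcal E_0H(z)\ge\tfrac12\big(\mathcal E_0H(z-\delta)+\mathcal E_0H(z+\delta)\big).$$
By convexity, $\mathcal E_0H$ is affine on $[z-\delta,z+\delta]$, which contradicts $z\in\Sigma$. ∎

*Proof of Theorem 7.1.* It suffices to prove (1) and (2) along sequences as in Lemma 7.6.

(1) Let $z_+:=\max\mathcal Z$ and $h_*:=H(z_+)/z_+$. Then $\mathcal E_0H(z)=h_*z$ on $[0,z_+]$, so the points of $(0,z_+]$ at which $\mathcal E_0H=H$ are exactly those of $\mathcal Z$.

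For each $\eta>0$, continuity and (7.1) give $\eta'>0$ with $H(z)\ge h_*z+\eta'(z-z_+-\eta)^+$ for all $z$. Hence $z_+\in\Sigma$. By Lemma 7.6, every limit point of $\inf I^\varepsilon$ lies in $(0,z_+]$ and satisfies $\mathcal E_0H=H$. It therefore lies in $\mathcal Z$.

(2) Choose corners $\zeta_j$ and points $s_j\in\Sigma$ with $13/5<\zeta_1<s_1<\zeta_2<s_2<\cdots$. By Lemma 7.3 and continuity, $\mathcal E_0H<H$ on a small compact interval $J_j$ around $\zeta_j$. Now apply Lemma 7.6(1) and (2).

(3) Let $\beta$ be a limit point as in Theorem 3.1(3). The expression in braces in (3.2) equals
$$\Lambda(z;a,b)+\tfrac16(z-a)(b-z)(a+b+z)\Big(\beta-\frac3{a+b+z}\Big)^2 .$$
Applying Lemma 7.2(1) to a minimizing sequence gives $1/\beta=(a+b+z)/3$ for an optimal pair at $z$.

Given $z_1>0$, choose a corner $\zeta>z_1$ and a large $z_2>2\zeta$. Let
$$\Gamma:=\{(z,(a+b+z)/3):\ z\in[z_1,z_2],\ (a,b)\text{ optimal at }z\}.$$
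By Lemmas 7.2 and 7.3, $\Gamma$ is the disjoint union of two compact sets, on which $a<\zeta$ and $a>\zeta$ respectively. The points over $z_1$ lie in the first set, and those over $z_2$ lie in the second.

For small $\varepsilon$, the rescaled graph of any selection of targets over $[z_1,z_2]$ lies in an arbitrarily small neighbourhood of $\Gamma$. It starts near the first set and ends near the second, so the selection is discontinuous. Repeating the argument on $n$ disjoint intervals proves (3). ∎

## 8 Comparison with the numerical findings

The benchmark of Bayraktar et al. (2025) has $\mu=0.3$, $\sigma=0.4$, $T=2$ and $\varepsilon=0.02$. At $t=0$ this gives $\ell\approx0.053$, so Theorem 7.1 suggests a first strip of width between $0.09$ and $0.14$. This is larger than the mesh $0.045$ on which they see the strip, and smaller than the mesh $0.18$ on which it disappears. The width is proportional to $1/\mu$, in line with the wider strip they find at $\mu=0.1$. Since $N\approx2.6$ here, these are only consistency checks.

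Their conjecture cannot hold uniformly in wealth. For every small fee, the continuation region contains fully invested portfolios at wealth levels where the frictionless proportion tends to zero. Even the targets differ in relative terms. By Lemma 7.5, at $z\in\mathcal Z$ the limiting target $(a+b+z)/3$ exceeds the frictionless position $z$ by more than one third.

We have not proved that $\mathcal Z$ is a single point, and we give no rate for the growth of the number of strips. The results assume zero interest and do not describe the trading regions far from full funding.

## A Proofs for the frictionless problem

*Proof of Proposition 4.1.* Under cone constraints, the Legendre transform linearizes the Bellman equation; see Bian et al. (2011). With a borrowing constraint the dual equation is nonlinear, and we first show that it is linear for small marginal values.

**Step 1. The dual equation.** For $p>0$, let $\tilde v_k(t,p):=\max_{y\le A_k}(py-v_k(t,y))$. This function is continuous, nonincreasing in $t$ and convex in $p$, with subgradients in $[0,A_k]$. By (2.3),
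$$\tilde v_k(T_k,p)=\tilde v_{k+1}(T_k,p)+G_k(p-w_k)^+ .\tag{A.1}$$
With $x=(A_k-y^+)^+$, define
$$F(y,s):=\begin{cases}\frac12\lambda^2s^+,& s\le\sigma^2x/\mu,\\[2pt] \mu x-\sigma^2x^2/(2s),& s>\sigma^2x/\mu.\end{cases}$$
For $s>0$, this is the maximum of $\mu x_1-\sigma^2x_1^2/(2s)$ over $x_1\in[0,x]$. The function $F$ is Lipschitz and nonincreasing in $y$, and
$$0\le F_s\le\tfrac12\lambda^2,\qquad 0\le F\le\mu A_k,\qquad F<\tfrac12\mu x\ \Longrightarrow\ F=\tfrac12\lambda^2s^+ .\tag{A.2}$$

We claim that $-\partial_t\tilde v_k=pF(\partial_p\tilde v_k,\ p\,\partial_{pp}\tilde v_k)$ in the viscosity sense. Let a smooth $\phi$ touch $\tilde v_k$ at an interior point $(t_0,p_0)$. Then $y_*:=\phi_p(t_0,p_0)$ is a subgradient.

First suppose that $\phi_{pp}>0$ and $y_*<A_k$. For small $\delta$, the function $\chi(t,y):=\max_{|p-p_0|\le\delta}(py-\phi(t,p))$ is smooth near $(t_0,y_*)$. At that point,
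$$\chi=v_k,\qquad\chi_t=-\phi_t,\qquad\chi_y=p_0,\qquad\chi_{yy}=1/\phi_{pp}.$$
If $\phi\ge\tilde v_k$, then $\chi\le v_k$. If $\phi\le\tilde v_k$, the concave function $py_*-\tilde v_k(t_0,p)$ has a strict maximum at $p_0$. For nearby $(t,y)$, the supremum in $v_k=\sup_p(py-\tilde v_k)$ is then attained within $\delta$ of $p_0$, so $\chi\ge v_k$. In both cases (2.2) gives the required inequality.

It remains to treat the degenerate cases, in which $F=0$. A test function from below satisfies $-\phi_t\ge0$ by monotonicity. A test function from above has $\phi_{pp}\ge0$, and the case $\phi_{pp}=0$ follows by adding a small multiple of $(p-p_0)^2$. If $y_*=A_k$, then $\phi(t,p_0)\ge p_0A_k-\sum_{i\ge k}w_iG_i$ with equality at $t_0$, so $\phi_t=0$. This proves the claim.

Hence the bounded function $g_k(t,\xi):=e^{-\xi}\tilde v_k(t,e^\xi)$ is a viscosity solution of
$$-g_t=F(g+g_\xi,\ g_\xi+g_{\xi\xi}).\tag{A.3}$$
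Comparison holds for (A.3) between a bounded subsolution and a supersolution that is bounded below. To see this, subtract a small multiple of $\sqrt{1+\xi^2}+C(T_k-t)$ from the subsolution and apply Crandall et al. (1992, Theorem 8.2) on a large interval.

**Step 2. Linearity.** By (A.1), the $g_k$ join to a continuous function $g$ on $\{\xi<\log\underline w\}$, with $g(T,\cdot)=0$. We show by backward induction that there are $\xi_k\le\log\underline w$ and $C_k$ such that $g$ is a classical solution of
$$-g_t=\tfrac12\lambda^2(g_\xi+g_{\xi\xi}),\qquad 0\le-g_t\le C_ke^\xi,\qquad\text{on }[T_{k-1},T]\times(-\infty,\xi_k).\tag{A.4}$$
The induction starts from $\xi_{K+1}=\log\underline w$ and $C_{K+1}=0$.

Choose $B$ with $\lambda^2B\ge\max(C_{k+1},\ \mu A_ke^{-\xi_{k+1}})$. Then
$$g_k(T_k,\xi)+B\big(e^{\lambda^2(T_k-t)}-1\big)e^\xi$$
is a supersolution of (A.3). For $\xi<\xi_{k+1}$ this follows from the induction hypothesis and $F\le\frac12\lambda^2s^+$. For $\xi\ge\xi_{k+1}$ it follows from $F\le\mu A_k$. Comparison gives
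$$g_k(T_k-h,\xi)\le g_k(T_k,\xi)+B(e^{\lambda^2h}-1)e^\xi .$$

Adding a positive multiple of $e^{\lambda^2(T_k-t)}e^\xi$ preserves supersolutions, by (A.2) and the monotonicity of $F$ in $y$. A second comparison, now with $g_k(\cdot-h,\cdot)$, shows that $g_k(\cdot,\xi)$ is Lipschitz with constant $Ce^\xi$.

Integrating in time gives $\tilde v_k\le Cp^2$ for small $p$. Its subgradients are thus at most $4Cp$. For sufficiently negative $\xi$, every test function from below therefore has $x\ge G_K/2$ and $F\le Ce^\xi<\mu x/2$. By (A.2), $g_k$ is a supersolution of the linear equation there.

It is also a subsolution, because test functions from above have $s\ge0$ by convexity. So $g_k$ is a classical solution. Since $g$ is continuous at $T_k$, (A.4) follows.

**Step 3. Positivity.** Let $t\in[T_{K-1},T)$ and $j\ge1$. Hold the amount $jY$ in stock until $Y$ reaches $G_K/(j+1)$, and hold cash afterwards. Before that time, $Y$ is a geometric Brownian motion with drift $-j\mu$. By Doob's inequality, it reaches the level with probability $O(y^2)$. Thus
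$$\limsup_{y\downarrow0}v(t,y)/y\le w_Ke^{-j\mu(T-t)} .$$
Letting $j\to\infty$ shows that $\tilde v_K(t,p)>0$ for all $p>0$. By monotonicity, $g(t,\cdot)>0$ for all $t<T$.

**Step 4. Asymptotics.** Fix $\bar\xi<\xi_1$ and put $d:=\bar\xi-\xi$ and $\tau:=T-t$. By (A.4) and the first passage formula,
$$g(t,\xi)=\int_0^\tau g(t+s,\bar\xi)\,\mathsf k(s,d)\,ds,\qquad \mathsf k(s,d):=\frac{d}{\lambda\sqrt{2\pi s^3}}\exp\Big(-\frac{(d-\lambda^2s/2)^2}{2\lambda^2s}\Big).$$
Fix a small $\delta>0$. By Step 3, the integral over $[\tau-2\delta,\tau-\delta]$ is at least $c_0de^{d/2}e^{-d^2/(2\lambda^2(\tau-2\delta))}$. The integral over $(0,\tau-3\delta]$ is at most $Cde^{d/2}e^{-d^2/(2\lambda^2(\tau-3\delta))}$, even with an extra factor $s^{-j}$. So the integral concentrates at $s=\tau$ as $d\to\infty$.

Moreover, $\partial_\xi^j\mathsf k=\mathsf k\,(d/(\lambda^2s))^j(1+O(1/d))$. With $\kappa:=d/(\lambda^2\tau)$, we obtain, uniformly in $\tau\in[\tau_0,T]$,
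$$\partial_\xi^jg\sim\kappa^jg\quad(j\ge1),\qquad \log g\sim-\frac{d^2}{2\lambda^2\tau}.$$
The shortfall $y=g+g_\xi$ therefore satisfies $\partial_\xi^jy\sim\kappa^jy$, and $\kappa\sim N(t,y)$. Inverting the Legendre transform gives, for small $y$,
$$v=e^\xi g_\xi,\qquad v_y=e^\xi,\qquad R=y_\xi,\qquad v_t=\tfrac12\lambda^2Rv_y .$$
The last identity is equivalent to (4.1). Finally, $y_t=-\frac12\lambda^2(y_\xi+y_{\xi\xi})$ and
$$\frac{yv_y}v-1=\frac g{g_\xi},\qquad R_y=\frac{y_{\xi\xi}}{y_\xi},\qquad R_t=y_{\xi t}-\frac{y_{\xi\xi}\,y_t}{y_\xi}.$$
These formulas yield (4.2). ∎

## B Proofs of the upper bounds

*Proof of Lemma 5.1.* We use wealth as the variable and write $\hat M_k(t,x):=M_k(t,A_k-x)$ and $\hat v_k(t,x):=v_k(t,A_k-x)$. Let
$$\delta:=\varepsilon^{1/6},\qquad h:=\delta^5,\qquad e_k:=\sup_x(\hat M_k-\hat v_k)(T_k,x),$$
and define $f(t,\zeta):=\hat M_k(t,\ e^\zeta+\delta(T_k-t))$.

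For $\alpha\in[0,1]$, invest $\alpha e^\zeta$ in stock, wait for a time $h$, and pay the next fee $\varepsilon=\delta h$ from the reserve $\delta(T_k-t)$. By (P1) and (P2),
$$f(t,\zeta)\le\mathbb E[f(t+h,\zeta+\Xi)],\qquad \Xi:=\log(1-\alpha+\alpha S_h/S_0).\tag{B.1}$$
Uniformly in $\alpha$,
$$\mathbb E\,\Xi=(\mu\alpha-\tfrac12\sigma^2\alpha^2)h+O(h^2),\qquad \mathbb E\,\Xi^2=\sigma^2\alpha^2h+O(h^2),\qquad|\mathbb E\,\Xi^3|+\mathbb E\,\Xi^4=O(h^2).$$

Let $\bar f(t,\zeta)$ be the average of $f(t+\delta s,\zeta-\delta s')$ against a smooth density supported in $(0,1)^2$. Its derivatives of order $j$ are $O(\delta^{-j})$, and it satisfies (B.1) for $t\le T_k-2\delta$. Taylor's formula gives
$$\bar f_t+(\mu\alpha-\tfrac12\sigma^2\alpha^2)\bar f_\zeta+\tfrac12\sigma^2\alpha^2\bar f_{\zeta\zeta}\ge-Ch\delta^{-4}=-C\delta .$$
By Lemma 2.1(2) and the Lipschitz continuity of $\hat v_k$, which vanishes for $x\ge A_k$,
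$$\bar f(t,\log x)\ge\hat M_k(t,x+\delta T),\qquad \bar f(T_k-2\delta,\log x)\le\hat M_k(T_k,xe^{-\delta})\le\hat v_k(T_k-2\delta,x)+e_k+C\delta .$$
Apply Itô's formula to $\bar f$ along an arbitrary frictionless strategy and take the infimum. We obtain
$$\hat M_k(t,x+\delta T)\le\hat v_k(t,x)+e_k+C\delta,\qquad t\le T_k-2\delta .$$
For wealth below $\delta T$, use $\hat M_k\le\hat v_k(t,0)$. For $t>T_k-2\delta$, use monotonicity in time. It follows that $\hat M_k\le\hat v_k+e_k+C\delta$ everywhere.

Finally, $e_K=0$. At $T_k$, $k<K$, the investor can choose a zero stock position, make the withdrawal that is optimal in (2.3), and then pay one more fee. If she cannot afford that fee, her remaining cost is at most $\hat v_{k+1}(T_k,0)$. Hence $e_k\le\sup(\hat M_{k+1}-\hat v_{k+1})+C\varepsilon$, and backward induction completes the proof. ∎

*Proof of Proposition 5.2.* Put $\tau_1:=e^{-80}\tau_0$ and $D:=[0,T-\tau_1/2]\times[z_0\varepsilon L,\varepsilon^{1/8}]$. Define
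$$\phi(t):=1+\varepsilon^{-1}\Big(\frac{\tau_1}{T-t}\Big)^{L^2/80},\qquad \Psi:=\phi\,v\sqrt{\frac{\varepsilon}{Ly}},\qquad \Phi:=(1+L^{-2})v+B\Psi .$$
We choose first $z_0$ large, then $B$ large, and then $\varepsilon$ small. Since $\phi\le2$ for $t\le T-\tau_0$, it suffices to show that $d:=\sup_D(M-\Phi)^+$ vanishes.

**Step 1. Preliminary estimates.** On $D$, the quantity $N(t,y)$ is comparable to $L$, and $v=y\,\varepsilon^{o(1)}$. For $f\in\{v,R,\Psi\}$, (4.2) gives
$$|y\,\partial_y\log f|\le C,\qquad|\partial_t\log f|\le CL^2 .\tag{B.2}$$
With $\nu:=\sigma x_1/y$,
$$\frac{\mathcal G^{x_1}\Psi}\Psi=\frac{\phi'}\phi+\frac{\mathcal G^{x_1}v}v+\frac{\lambda\nu}2+\frac{3\nu^2}8-\frac{\nu^2}2\,\frac{yv_y}v .$$
Suppose that $|\sigma x_1/(\lambda R)-1|\le1/10$. Then the second and third terms are $O(L)$. Since $yv_y\ge v$, the last four terms sum to at most $-\lambda^2N(t,y)^2/10\le-L^2/(40(T-t))$. Also $\phi'/\phi\le L^2/(80(T-t))$. Therefore
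$$\mathcal G^{x_1}\Psi\le-\frac{L^2}{80T}\Psi .\tag{B.3}$$

**Step 2. The edge of $D$.** If $y\ge\varepsilon^{1/8}/2$, Lemma 5.1 gives $M\le(1+L^{-2})v$. If $T-t\le\tau_1$, then $\phi\ge1/\varepsilon$, so $M\le\overline wy\le\Psi$. In both cases $M\le\Phi$. From now on, let $(t,y)$ be any other point of $D$.

**Step 3. The case $y\ge2z_0\varepsilon L$.** Let $\eta:=(\varepsilon L/y)^{1/4}\le(2z_0)^{-1/4}$, so that $\varepsilon/y=\eta^4/L$ and $\Psi\ge v\eta^2/L$. Trade to $x_1=\lambda R(t,y)/\sigma$. Wait until the first time $\rho$ at which $|Y-y|=\eta y$ or a time $\eta^2/L^2$ has passed.

Up to $\rho$, the state stays in $D$. By (B.2), the quantities $X_1$, $v$, $R$ and $\Psi$ change by factors $1+O(\eta)$. For large $z_0$, (B.3) applies, and (4.1) gives $\mathcal G^{X_1}v\le C\eta^2Lv\le CL^2\Psi$. For large $B$, it follows that $\mathcal G^{X_1}\Phi\le-c_0BL^2\Psi(t,y)$.

The drift and volatility of $Y$ are $O(Ly)$, so Doob's inequality gives $\mathbb E[\rho-t]\ge c_0\eta^2/L^2$. The fee increases $\Phi$ by at most $C(\varepsilon/y)(v+B\Psi)\le C\eta^2\Psi(1+B/L)$. By Lemma 2.1(3) and Itô's formula,
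$$M(t,y)\le\mathbb E[\Phi(\rho,Y_\rho)]+d\le\Phi(t,y)-\eta^2\Psi(t,y)+d .$$

**Step 4. The case $y<2z_0\varepsilon L$.** Trade to $x_1=\sqrt\varepsilon$. Wait until $Y$ leaves $(0,4y)$, but at most for a time $\sqrt\varepsilon$. Itô's formula for $Y^2$ bounds the expected waiting time by $Cy^2/\varepsilon$. So the time limit is reached with probability $O(L^2\sqrt\varepsilon)$, and then $M\le4\overline wy$.

Since $Y$ is a supermartingale, it exits at $4y$ with probability at most $(1+C/L)/4$. By (4.2) and (B.2), $v$ and $\Psi$ have then grown by factors of at most $4(1+C/L)$ and $2(1+C/L)$. Since $M=0$ at $y=0$, and $\Psi\ge v/(L\sqrt{2z_0})$, we obtain for large $B$
$$M(t,y)\le\Big(1+\frac CL\Big)\Big(v+\frac B2\Psi\Big)+d\le\Phi(t,y)-\Psi(t,y)+d .$$

If $d>0$, Steps 2–4 give $d\le d-\min_D\eta^2\Psi<d$. Hence $d=0$. ∎

## C Proofs for the scaling limit

*Proof of Proposition 6.2.* We write $s=s_\varepsilon$, $q=q_\varepsilon$ and $c=c(s)$. By (4.3), $c(u)$ is comparable to $c$ for $u\in[s,s+1/N]$, and this window ends before the next deadline. Between trades, $Z:=Y/\ell$ and $Q:=X_1/m$ satisfy
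$$dZ=-\lambda NQ\,(\lambda\,du+dW).$$
While $Z$ stays in a bounded interval, $Q=q+O(1/N)$.

For a smooth function $\psi$, let $\Phi_\psi(u,\ell\zeta):=c(u)(\zeta+\psi(\zeta)/N)$. By (4.3), for bounded $\zeta$,
$$\mathcal G^{mQ}\Phi_\psi=\lambda^2Nc(u)\Big(\frac\zeta2-Q+\frac{Q^2}2\psi''(\zeta)+o(1)(1+Q)\Big).\tag{C.1}$$

**Step 1. Exit times.** Suppose that $1/q\to\beta<\infty$. Let $\rho^*$ be the exit time of $Z$ from a fixed interval $(a,b)$. Itô's formula for $(Z-a)(b-Z)$ gives the first estimate below. The second follows by applying Markov's inequality on two consecutive periods of length $1/(2N)$:
$$\mathbb E[\rho^*-s]\le\frac{C(z_\varepsilon-a)}{N^2q^2},\qquad \mathbb P(\rho^*>s+1/N)\le\frac{C(z_\varepsilon-a)}{N^2}.\tag{C.2}$$
For a $\beta$-cubic $P$, the term in parentheses in (C.1) is $o(q^2)$. Hence, for stopping times $\rho\le\rho^*\wedge(s+1/N)$,
$$\mathbb E[\Phi_P(\rho,Y_\rho)]=\Phi_P(s,\ell z_\varepsilon)+o(c/N).\tag{C.3}$$

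**Step 2. The upper bound.** Let $a<z<b$ or $0=a=z<b$, and suppose that $\overline H$ is finite at $a$ and $b$. Let $P$ be the $\beta$-cubic that agrees with $\overline H$ at these points, and let $\rho:=\rho^*\wedge(s+1/N)$.

At an exit, $M\le\Phi_P+o(c/N)$ by the definition of $\overline H$. On the remaining event, which has probability $O(N^{-2})$, we have $M\le M(\rho,\ell b)\le Cc$. Lemma 2.1(3) and (C.3) give $\limsup U^\varepsilon\le P(z)$. For $z>0$, the pairs with $a=z$ or $b=z$ are covered by $V\le M$. Taking the infimum proves the upper bound.

**Step 3. The lower bound.** Let $P\le\underline H$ be a $\beta$-cubic. Choose $b>z$ so large that $P(b)\le\varphi(b)-1$. By compactness, $H^\varepsilon\ge P-o(1)$ uniformly on $[s,s+1/N]\times[0,b]$. Near $\zeta=0$ this uses $M\ge v$, (4.3) and $P(0)\le0$.

Let $\rho$ be the first of three times: the entrance into the intervention region, the exit from $(0,b)$, and $s+1/N$. In the intervention region, which contains $Z=0$, we have $V=M\ge\Phi_P-o(c/N)$. At $Z=b$, the same bound follows from $V\ge v(\rho,\ell b-\varepsilon)$ and (4.3). The remaining event has probability $O(N^{-2})$, and on it $V\ge0\ge\Phi_P-Cc$.

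By (P2) and (C.3), $\liminf U^\varepsilon\ge P(z)$. For $z>0$, we conclude by (3.4). For $z=0$, we use $\beta$-cubics $P\le\varphi$ with $P(0)$ arbitrarily close to zero.

**Step 4. Small positions.** Let $q\to0$ and $z>0$, and take any $h<\underline H(z)$. The function $\underline H$ is lower semicontinuous and at least $\varphi$. For large $B$, the function $\psi(\zeta):=h-B(\zeta-z)^2$ is therefore at most $\underline H$ on $[z/2,2z]$, and at most $\varphi-1$ at both endpoints.

On this interval $Q=o(1)$, so (C.1) gives $\mathcal G^{mQ}\Phi_\psi\ge\frac14\lambda^2N\Phi_\psi$. Thus $\hat\Phi:=e^{-\lambda^2N(u-s)/4}\Phi_\psi$ is a submartingale along the uncontrolled portfolio until it leaves the interval.

Stop as in Step 3, with $(z/2,2z)$ in place of $(0,b)$. At an intervention or an exit, $V\ge\hat\Phi-o(c/N)$ as before. At time $u=s+1/N$,
$$\hat\Phi=e^{-\lambda^2/4}c(u)(Z+o(1))\le v(u,Y-\varepsilon)\le V .$$
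By (P2), $\liminf U^\varepsilon\ge h$. ∎

## D Proofs for the optimal strategies

*Proof of Lemma 7.5.* Let $f(s):=H(s)/s$. By (7.1), $f$ tends to infinity at $0$ and at $\infty$, so $\mathcal Z$ is nonempty and compact. Taking $a=0$ in (3.3) gives
$$f(s)\le\frac1s+f(s')-\frac32\,\frac{s'-s}{s'+s},\qquad0<s\le s' .\tag{D.1}$$

Let $z\in\mathcal Z$ have the optimal pair $(a,b)$, and put $\varrho:=b/z>1$. By Lemma 7.2(3), $a=0$, so equality holds in (D.1) at $(z,b)$. For $s'=b$, the right-hand side of (D.1) is then minimal at $s=z$. The first-order condition gives
$$z=\frac{(1+\varrho)^2}{3\varrho},\qquad\text{and hence}\qquad\frac1z+\frac1b=\frac3{1+\varrho}.\tag{D.2}$$

For the upper bound, let $u:=\sqrt\varrho$ and apply (D.1) to $(z,uz)$ and to $(uz,b)$. This gives
$$3\,\frac{u-1}{u+1}-\frac32\,\frac{u^2-1}{u^2+1}\le\frac1{uz},\qquad\text{that is,}\qquad\frac{(u-1)^3(u^2+1)}{u(u+1)}\le2 .$$
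The last fraction is increasing in $u>1$ and exceeds $2$ at $u=2.35$. So $\varrho<5.53$, and (D.2) gives $z<13/5$.

For the lower bound, let $(a',b')$ be optimal at $b$. If $a'>0$, Lemma 7.2(3) gives $f(z)\le f(a')<f(b)-1/b$. With equality in (D.1), this reads
$$\frac3{1+\varrho}<\frac32\,\frac{\varrho-1}{\varrho+1},$$
so $\varrho>3$. If $a'=0$, apply (D.1) to $(z,s)$ and to $(s,b')$. The resulting bound for $f(z)$ is attained at $s=b$, and its first-order condition is
$$\frac1z+\frac1b=\frac{3bb'}{(b+b')^2}<\frac34 .$$
Again $\varrho>3$. By (D.2), $z>16/9$. ∎

*Proof of Lemma 7.6(3).* Suppose that $z_\varepsilon\in I^\varepsilon$ and $z_\varepsilon\to0$. Put
$$y:=\ell z_\varepsilon>0,\qquad y':=y+\varepsilon,\qquad p:=c(t)/\ell .$$
Then $p\to0$ by (4.2), and $y'/N=o(\varepsilon)$. By (4.3), as $s\to t$,
$$v(s,\eta)=\frac{c(s)}\ell\,(\eta+o(\varepsilon))\qquad\text{uniformly for }0\le\eta\le2y' .\tag{D.3}$$

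**Step 1. The value of waiting.** Let $\psi(\zeta):=(H(1)+2)\zeta-\zeta^2$. By (C.1), $\mathcal G^{X_1}\Phi_\psi\le0$ on $[0,1]$, and $M\le\Phi_\psi$ at both endpoints. Wait until $Z$ leaves $(0,1)$, but at most for a time $1/N$. With (C.2), this gives $V\le py(1+C/N)$.

Let $x_1'$ be a target at $(t,y)$. Since the state lies in the intervention region, $V':=V(t,y',x_1')=M(t,y)$ satisfies
$$V'\le2py,\qquad V'\le p\,(y+o(\varepsilon)).\tag{D.4}$$
If $x_1'/m$ were bounded away from zero along a subsequence, Theorem 3.1(1) with $z=0$ would give $V'=p(y'+o(\varepsilon))$. This contradicts (D.4), so $x_1'\to0$.

**Step 2. The target is $O(y)$.** Take an optimal strategy from $(t,y',x_1')$. We may assume that $\theta_i\le G_i$ for $i<K$. Let $\vartheta$ be the first time at which it pays a fee, counting the terminal liquidation, and let $\vartheta=\infty$ if it pays none.

On $\{\vartheta=\infty\}$, the goals share the cash $A_k-y-x_1'$, so the cost is at least $\underline w(y+x_1')$. By (D.4),
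$$\mathbb P(\vartheta=\infty)\le\frac{2py}{\underline w\,(y+x_1')} .$$
A frictionless investor with $\varepsilon$ less cash can copy this strategy. Before $\vartheta$, her cash is at least $G_K-y'-x_1'>0$, and at $\vartheta$ she catches up. Therefore
$$v(t,y')\le V'+w_K\,\varepsilon\,\mathbb P(\vartheta=\infty).$$
By (D.3) and (D.4), $v(t,y')-V'\ge p\varepsilon(1-o(1))$. Hence $x_1'\le Cy$.

**Step 3. A rough lower bound.** Consider a state at a time $s\in[t,T_k)$ with the same cash $A_k-y-x_1'$ and with shortfall in $[y'/2,2y']$. Its stock holding is at most $Cy'$. We claim that its value satisfies
$$V\ge c_0\min\{\underline w\,y/8,\ v(s,y'/8)\}.\tag{D.5}$$

Define $\vartheta$ for an optimal strategy from this state. With probability at least $c_0$, the uncontrolled shortfall $Y$ stays above $y'/4$ until $\vartheta\wedge T$. On this event, the cost is at least $\underline wy$ if $\vartheta=\infty$.

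If instead $\vartheta\le T$, let $e\ge0$ be the total underfunding of the goals settled before the fee, and let $j$ be the first goal not yet settled. The conditional expected cost is at least $\underline we+v_j(\vartheta,Y_\vartheta-e)$. Either $e\ge y'/8$ or $Y_\vartheta-e\ge y'/8$, so Lemma 2.1(2) gives (D.5).

Apply (D.5) to $V'$. Since $V'\le2py$ and $p\to0$, (D.3) yields $y\ge c_0y'$. Next, take $s=t+B/N$, so that $c(s)/c(t)\to e^{\lambda^2B/2}$. For a large fixed $B$, (D.3) and (D.5) give $V\ge2py'$ at this time.

**Step 4. The contradiction.** Start from $(t,y',x_1')$ without trading. Let $\rho$ be the first of three times: the entrance into the intervention region, the time $t+B/N$, and the exit of $Y$ from $(y'/2,2y')$.

In the first case, $V=M\ge v(t,Y_\rho)=p(Y_\rho+o(\varepsilon))$. In the second, $V\ge2py'\ge pY_\rho$ by Step 3. Since $X_1\le Cy'$, the third case has probability $O(1/N)$, and $\mathbb E[Y_\rho]\ge y'-Cy'/N$. By (P2),
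$$V'\ge p\,(y'-Cy'/N-o(\varepsilon))=p\,(y+\varepsilon-o(\varepsilon)),$$
which contradicts (D.4). ∎
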